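# On the Role of Hidden Seeds in Learning Equilibria of Many-Agent Sequential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The random seeds of a sequential game can be treated as part of its information structure. Each of several independent seeds is shown to a subset of the agents, and a deviating agent may use every seed it is shown. Private seeds give Nash equilibria, and adding a public seed gives lotteries over Nash equilibria. We ask whether any other arrangement is easier to learn than these two.

We show that one is. Suppose there is one public seed and, for each agent, one seed hidden from that agent alone. Then, for every fixed accuracy, an approximate equilibrium can be learned in time and episodes polynomial in the number of agents $N$. This holds for every game in which each agent has boundedly many policies and bounded total sensitivity to the others, with arbitrary latent dynamics. If each agent is shown the one seed it misses, the same class of games requires $2^{\Omega(N)}$ episodes. We also prove that disjoint teams do not help, and that no arrangement of seeds admits a bound polynomial jointly in $N$, the alphabet sizes and the inverse accuracy.

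## 1 Introduction

The *seed structure* of a game specifies which agents have access to which sources of randomness. Altabaa and Yang (2024) observe that their partially-observable sequential games (POSGs) can express it directly: a seed is a variable drawn at time zero and placed in the information sets of some agents. They work with private seeds and with a single public seed. In the remark closing their Section 3.2, they note that seeds shared by subsets of agents define further notions of equilibrium, which they do not study.

Their learning guarantee is polynomial in the size of the information-structural state. When an observation depends on every agent's action, this size is exponential in $N$. One might expect such a *curse of multiagents* for every seed structure. The deviator reads its seeds, so an equilibrium is a Nash equilibrium of an enlarged game. Independent seeds are also much weaker than a mediator. With two agents, the policies are independent given the common seeds, so only lotteries over Nash equilibria can arise.

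In this work, we show that the expectation is false. Our contributions are the following:

**1)** We identify a seed structure under which approximate equilibria are learnable with $\mathrm{poly}(N)$ episodes in all games of bounded sensitivity with boundedly many policies per agent.

**2)** We prove that private, public and team seeds all require exponentially many episodes, in $N$ or $\sqrt N$, on the same class.

**3)** We prove a lower bound at small accuracy that holds for every seed structure.

### 1.1 Overview of contributions and technical challenges

**Hiding seeds makes learning easier.** In the *leave-one-out* structure, seed $\omega_0$ is public and seed $\omega_j$ is seen by everyone except agent $j$. Theorem 1 gives a polynomial approximation scheme for this structure. If one asks only that the *average* agent be nearly best-responding, the number of episodes does not depend on $N$ at all. Theorem 2 shows that revealing $\omega_j$ to agent $j$, for each $j$, raises the cost of either task to $2^{\Omega(N)}$.

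**Committing in random batches.** Leave-one-out seeds can implement a process in which agents commit to mixed policies in batches. Each agent sees the coins tossed before it commits and none of the later ones. A committing agent must predict its payoffs, which depend on how later agents react to it. We learn this reaction from a constant number of trials. The agent then solves a small fixed-point problem of its own.

**The main difficulty.** A batch contains a constant fraction of the agents. Their joint choice could change all their payoffs and invalidate the trials, and avoiding this looks as hard as finding a Nash equilibrium of the batch. We show that it rarely happens (Lemma 2). Expected payoffs are martingales, so at a typical step few agents see them change. If those few included much of the current batch, the record of commitments would reveal when each agent committed. The record has only a constant number of bits per agent, which is too few.

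The exponent of our polynomial is an enormous constant. The results concern what is possible in principle.

### 1.2 Related Work

**The curse of multiagents.** Finding an approximate Nash equilibrium takes exponentially many payoff queries (Babichenko, 2016). Rubinstein (2016, Corollary 1.9) proved the tight bound $2^{\Omega(N)}$, even when a constant fraction of agents may fail to best-respond. Correlated and coarse correlated equilibria avoid the curse (Goldberg and Roth, 2016; Song et al., 2021), but there the deviator may not read the shared randomness.

Theorem 2 is a variant of Rubinstein's bound. Its role is to show that the class covered by Theorem 1 is hard under the other structures. Its fixed-point map is a simplified form of the constructions of Hirsch et al. (1989) and Rubinstein (2016).

**Restricted correlation.** Correlated equilibrium (Aumann, 1974) allows arbitrarily correlated signals. Bárány (1992) replaces the mediator by communication among the agents, whereas our agents do not communicate. Brice et al. (2026) study independent dice shared by subsets of a team, and determine the complexity of its max-min value against one opponent. Foster et al. (2023) and Anagnostides et al. (2024) prove lower bounds for equilibria that use little shared randomness. We know of no earlier learning guarantee for equilibria generated by independent seeds that deviators can read. The leave-one-out pattern is the number-on-the-forehead model of Chandra et al. (1983).

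**Techniques.** Averaging over many time scales is the idea behind the swap-regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024). There, an agent's scale is its private choice, so all scales face the same payoffs. Here the other agents know the scale and react to it, which is why Lemma 2 is needed. Its union bound is a description-length argument, as in Dwork et al. (2015). Convexifying a discontinuous reaction is in the spirit of Simon and Zame (1990).

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $\Delta_A$ for the distributions on $[A]$, and $t_+=\max\{t,0\}$. Logarithms are natural unless a base is shown. For $x,v\in\mathbb R^n$, we write $\langle x,v\rangle_n=\frac1n\sum_jx_jv_j$ and $|x|_n=\frac1n\sum_j|x_j|$.

## 2 Seed Structures

### 2.1 Games and sensitivity

A POSG is a finite sequence of system variables and action variables. Each system variable is drawn from an unknown kernel given its information set. Each action belongs to one of $N\ge2$ agents and is chosen as a function of its information set. Agent $i$ has a known reward $R^i\in[0,1]$, which is a function of the variables that the learner observes. In each episode, the learner chooses a policy for every agent and sees these variables.

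Suppose each agent has at most $A\ge 2$ deterministic policies. By duplicating policies, we index them by $[A]$. For independent mixed policies $x=(x_1,\dots,x_N)$, let $g_i(x)\in[0,1]^A$ list the expected rewards of agent $i$'s deterministic policies against $x_{-i}$.

**Definition 1 (Sensitivity).** A game has sensitivity at most $\Lambda\ge1$ if, for all $i,x,x'$,
$$\|g_i(x)-g_i(x')\|_\infty\le\Lambda\max_j\|x_j-x_j'\|_1 .$$
We write $\mathcal G(A,\Lambda)$ for the POSGs with at most $A$ deterministic policies per agent and sensitivity at most $\Lambda$.

If a change in agent $j$'s policy moves agent $i$'s value by at most $c_{ij}$, the condition holds whenever $\sum_{j\ne i}c_{ij}\le\Lambda$ for all $i$. This covers local interactions, where only $\Lambda$ other agents can affect $R^i$. It also covers mean-field interactions, where $c_{ij}\le\Lambda/N$, and combinations of the two. We make no assumption on the latent variables, and no revealing assumption.

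### 2.2 Equilibria with shared seeds

**Definition 2 (Seed structure and equilibrium).** A seed structure is a finite family of independent uniform $[0,1]$ seeds, each seen by a specified set of agents. It always includes a private seed for each agent. A seeded policy $\pi$ lets agent $i$ choose a deterministic policy $\pi^i$ as a function of the seeds it sees. The regret $\mathrm{reg}_i(\pi)$ is the largest expected gain from replacing $\pi^i$ by another function of the same seeds. We call $\pi$ an $\varepsilon$-equilibrium if $\max_i\mathrm{reg}_i(\pi)\le\varepsilon$.

Every Nash equilibrium is an equilibrium for every structure, so equilibria exist.

**Remark 1.** Altabaa and Yang call the public-seed case a coarse correlated equilibrium. Their deviator reads the seed, as ours does, so the notion is stronger than the standard one of that name.

**Definition 3 (Leave-one-out structure).** Besides the private seeds, there is a seed $\omega_0$ seen by all agents. For each $j\in[N]$, there is a seed $\omega_j$ seen by all agents except $j$.

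## 3 Constructing Seeded Policies from Commitment Trees

A *commitment tree* is a finite rooted tree in which each node carries a possibly empty batch of agents, with a mixed policy $x_i$ for each agent $i$ in the batch. Along every root-to-leaf path, the batches partition $[N]$.

Choose a path by repeatedly moving to a uniformly random child. This determines a profile $x$ and, for each $i$, the node $v_i$ at which $i$ commits. Define
$$\bar g_i(v)=\mathbb E[g_i(x)\mid\text{the path visits }v],\qquad 
\mathrm{reg}_i=\mathbb E\Big[\max_a\bar g_i(v_i)(a)-x_i^\top\bar g_i(v_i)\Big].$$

**Lemma 1.** Every commitment tree is implemented, with the same regrets, by a seeded policy on the leave-one-out structure.

*Proof.* Split each $\omega_j$ into independent uniform variables $\omega_j[v]$, one per node. Let $F_v$ be the set of agents committed at $v$ or at its ancestors. Select the child of $v$ using the coin
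$$c_v=\omega_0[v]+\sum_{j\in F_v}\omega_j[v]\pmod 1 .$$
Agent $i$ can compute $c_v$ whenever $i\notin F_v$. It therefore follows the path down to $v_i$, and draws from $x_i$ using its private seed.

Each coin with $i\in F_v$ contains its own summand $\omega_i[v]$, which $i$ does not see. Given everything $i$ sees, these coins are independent and uniform. Hence its conditional payoff vector is $\bar g_i(v_i)$. ∎

Joining several trees under a root with an empty batch averages each agent's regrets.

## 4 Learning Equilibria with Leave-One-Out Seeds

### 4.1 Labels

Fix $\alpha\in(0,1/2)$, and set $\eta=\alpha/\Lambda$ and $Q=\lceil4A/\eta\rceil$. Let $y_1,\dots,y_K$ be the points of $\Delta_A$ whose entries are positive multiples of $1/Q$. Then $3\le K\le Q^A$. We call the indices $k\in[K]$ *labels*.

Every $x\in\Delta_A$ satisfies $y_k\ge(1-A/Q)x$ coordinatewise for some $k$, and then $\|x-y_k\|_1\le\eta/2$. So
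$$p_k(x)\ \propto\ (\eta-\|x-y_k\|_1)_+$$
defines a distribution on labels. It is Lipschitz in $x$ and supported on labels within distance $\eta$ of $x$.

Later agents will react to an agent's label, drawn from $p(x_i)$, rather than to $x_i$ itself. The draw is hidden from agent $i$. Its expected payoffs are therefore continuous in $x_i$, however discontinuously the others react.

The remaining parameters are also independent of $N$:
$$m=\lceil KAQ/\alpha^2\rceil,\quad M=\lceil A/\alpha^2\rceil,\quad\lambda=\frac{K\log K}{\alpha},\quad d=\Big\lceil\frac{4KAe^\lambda}{\alpha^5}\Big\rceil .$$

### 4.2 The labelling chain

Fix a partition of the agents into $J$ ordered classes. We process the classes one after another, with $d$ steps each, for a total of $D=dJ$ steps. A *state* $\sigma$ assigns labels to some of the agents. The initial state is empty.

> **Algorithm 1: Step $t$ of the labelling chain.** The input is a state $\sigma_{t-1}$. Suppose $t$ is the $h$-th step of class $C$.
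>
> 1. **Batch.** Each unlabelled member of $C$ joins the batch $S_t$ independently with probability $1/(d-h+1)$.
> 2. **Trials.** For each $k\in[K]$, let $\sigma_t^k$ extend $\sigma_{t-1}$ by giving all of $S_t$ the label $k$. Repeat the following $m$ times. Run steps $t+1,\dots,D$ from $\sigma_t^k$. Then play one episode in which each agent draws its policy from the point of $\Delta_A$ named by its label. For $i\in S_t$, let $\varphi_i(k)(a)$ be the average of $R^i\,\mathbf 1\{\pi^i=a\}/y_k(a)$ over the repetitions.
> 3. **Commit.** With probability $\alpha$ (*trial mode*), pick one uniform $k$ and, for all $i\in S_t$, set $x_i=y_k$ and let $q_i$ be the point mass at $k$. Otherwise (*play mode*), choose for each $i\in S_t$ an $x_i$ that is an $\alpha$-best response to the payoff vector $\sum_kp_k(x_i)\varphi_i(k)$, and set $q_i=p(x_i)$.
> 4. **Label.** Draw $k_i\sim q_i$ independently for $i\in S_t$. Add these labels to $\sigma_{t-1}$ to obtain $\sigma_t$.

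In play mode, an exact solution $x_i$ exists by Kakutani's theorem. Since $p$ is Lipschitz and $\varphi_i$ is bounded by $Q$, an $\alpha$-approximate solution can be found by searching a grid whose size does not depend on $N$.

The algorithm is defined by backward recursion on $t$ and uses fresh randomness in every call. Only $\sigma_t$ is passed on, and it does not record when each agent was labelled. Thus $(\sigma_t)$ is a Markov chain.

Let $\Psi_{t,i}(\sigma)\in[0,1]^A$ be the expectation of $g_i$ at the finally labelled profile, when the chain is continued from $\sigma$ after step $t$. Then $\varphi_i(k)$ is an unbiased estimate of $\Psi_{t,i}(\sigma_t^k)$.

An agent $i\in S_t$ is *misled* if
$$\|\Psi_{t,i}(\sigma_t)-\Psi_{t,i}(\sigma_t^{k_i})\|_\infty>\alpha .$$
In words, the trial with its own label gave the wrong payoffs because the rest of the batch chose other labels. The following lemma is the central step of the analysis.

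**Lemma 2 (Few agents are misled).** In every game and every class $C$, the expected number of misled agents is at most $3\alpha|C|$.

*Proof.* The proof is given in Appendix A.1. ∎

### 4.3 The learning guarantee

We turn the chain into a commitment tree. At a node with state $\sigma_{t-1}$, run items 1–3 of Algorithm 1 once, which gives the node its batch and policies. Then run item 4 independently $M$ times, and grow an independent subtree from each resulting state. Nodes reached after step $D$ are leaves.

**Proposition 1.** For a game in $\mathcal G(A,\Lambda)$, this construction uses at most $(M(Km+1))^{dJ}$ episodes. For every class $C$, the resulting tree satisfies $\mathbb E\sum_{i\in C}\mathrm{reg}_i\le16\alpha|C|$.

*Proof.* The proof is given in Appendix A.2. ∎

Taking $J=1$ bounds the expected average regret by $16\alpha$, using a number of episodes independent of $N$. To protect every agent, we reweight the agents and let the classes follow the weights.

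**Theorem 1.** For all $A\ge2$, $\Lambda\ge1$ and $\varepsilon\in(0,1)$, there is a constant $\kappa=\exp\big((2A\Lambda/\varepsilon)^{O(A)}\big)$ with the following property. For every $\delta\in(0,1/2)$, one algorithm returns, in every $N$-agent game in $\mathcal G(A,\Lambda)$ and with probability at least $1-\delta$, an $\varepsilon$-equilibrium for the leave-one-out structure. It uses at most $N^\kappa\log^2(1/\delta)$ episodes and arithmetic operations.

*Proof.* The proof is given in Appendix A.3. ∎

**Remark 2.** The running time is of interest even when the game is known. In graphical games with degree three and two actions, finding an $\varepsilon$-Nash equilibrium is PPAD-hard for some constant $\varepsilon$ (Rubinstein, 2018). With leave-one-out seeds, Theorem 1 gives a randomized polynomial-time approximation scheme for these games.

## 5 Lower Bounds for Other Seed Structures

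In this section, a learner must succeed with probability at least $1/2$ in every game under consideration. We first show that the familiar structures are intractable on a class covered by Theorem 1.

**Theorem 2.** There are absolute constants $A_0,\Lambda_0,\varepsilon_0,c>0$ such that the following holds. Suppose $C$ is a set of $n$ agents, and each seed is seen either by all of $C$ or by at most $s\ge 1$ of its members, where $n/s\ge1/c$. Then learning an $\varepsilon_0$-equilibrium in $\mathcal G(A_0,\Lambda_0)$ requires $\exp(cn/s)$ episodes. This remains true if only the average regret over $C$ must be at most $\varepsilon_0$.

*Proof.* The proof is given in Appendix B.2. ∎

For disjoint teams, each with its own seed, there is either one team with at least $\sqrt N$ members or at least $\sqrt N$ teams. In both cases Theorem 2 applies with $s=1$ and $n\ge\sqrt N$. We obtain the following comparison on $\mathcal G(A_0,\Lambda_0)$ at accuracy $\varepsilon_0$. Private and public seeds are available in every row.

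| Additional seeds | Episodes |
|---|---|
| None, or more public seeds | $2^{\Omega(N)}$ |
| Seeds seen by at most $s$ agents each | $2^{\Omega(N/s)}$ |
| One seed per team, for disjoint teams | $2^{\Omega(\sqrt N)}$ |
| One seed hidden from each agent | $\mathrm{poly}(N)$ |

Next, we show that no structure turns Theorem 1 into a bound polynomial in all parameters.

**Theorem 3.** There are absolute constants $c,c',\Lambda_0>0$ such that the following holds for every seed structure and every $n$ with $1/c\le n<N$. Consider one-round games of sensitivity at most $\Lambda_0$, in which each agent receives one of $O(n)$ observations and takes one of $O(n)$ actions. Learning a $(c'/n^4)$-equilibrium in these games requires $\exp(cn)$ episodes.

*Proof.* The proof is given in Appendix B.3. ∎

## 6 Conclusion

We studied the equilibria that arise when independent seeds are shown to subsets of agents. Their sample complexity is not monotone in what the agents see. It is exponential when the shared seeds are hidden from no one, and also when there are no shared seeds. It is polynomial when each agent misses exactly one.

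Two questions remain open. The first is whether Theorem 1 holds without the sensitivity bound, which we use only to replace policies by their labels. The second is the true dependence on $\varepsilon$ for fixed $A$ and $\Lambda$, which Theorem 3 does not determine.

## Appendix A: Proofs of Section 4

### A.1 Proof of Lemma 2

Let $n=|C|$, and renumber the steps of this class as $1,\dots,d$. Condition on the state $\sigma_0$ at their start. The steps $h_i$ at which the agents $i\in C$ join a batch are independent and uniform on $[d]$. Define
$$W_t^k=\{j\in C:\ \|\Psi_{t,j}(\sigma_t)-\Psi_{t,j}(\sigma_t^k)\|_\infty>\alpha\}.$$
An agent $i$ is misled exactly when $i\in W_{h_i}^{k_i}$.

**Step 1: the sets $W_t^k$ are small on average.** Fix $j$. The sequence $Z_t=\Psi_{t,j}(\sigma_t)$ is a martingale in $[0,1]^A$, so $\sum_t\mathbb E\|Z_t-Z_{t-1}\|_2^2\le A$.

Given $\sigma_{t-1}$ and $S_t$, trial mode with label $k$ occurs with probability $\alpha/K$ and yields $\sigma_t=\sigma_t^k$. These events are disjoint, so
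$$\frac\alpha K\sum_k\mathbb E\|\Psi_{t,j}(\sigma_t^k)-Z_{t-1}\|_2^2\le\mathbb E\|Z_t-Z_{t-1}\|_2^2 .$$
It follows that
$$\sum_{t,k}\mathbb E\|Z_t-\Psi_{t,j}(\sigma_t^k)\|_2^2\le2KA+2KA/\alpha\le4KA/\alpha .$$
By Markov's inequality, summed over $j\in C$,
$$\sum_{t,k}\mathbb E|W_t^k|\le\frac{4KAn}{\alpha^3}.\tag{1}$$

**Step 2: a fixed labelling cannot locate the batch.** Let $\mathbf h=(h_i)_{i\in C}$. Any vector $\boldsymbol\ell\in[K]^C$ defines, together with $\mathbf h$, states $\sigma_t$ and $\sigma_t^k$: agent $i$ is given the label $\ell_i$ at step $h_i$. Since the $\Psi_{t,j}$ are deterministic functions, the sets $W_t^k$ are functions of $(\mathbf h,\boldsymbol\ell)$ as well.

Fix $k$, and put
$$B_t^k=|\{i\in W_t^k:\ h_i=t,\ \ell_i=k\}|,\qquad 
X(\mathbf h,\boldsymbol\ell)=\exp\sum_{t>\alpha d}\Big(\lambda B_t^k-\frac{e^\lambda}{\alpha d}|W_t^k|\Big).$$
We claim that $\mathbb E\,X(\mathbf h,\boldsymbol\ell)\le1$ for each fixed $\boldsymbol\ell$.

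Reveal the batches in reverse order, $t=d,d-1,\dots$. Before batch $t$ is revealed, the set $\{i:h_i\le t\}$ is known, and hence so is $\sigma_t$. The values $h_i$ on this set are conditionally independent and uniform on $[t]$.

First reveal the members of batch $t$ with $\ell_i\ne k$. Relabelling them as $k$ turns $\sigma_t$ into $\sigma_t^k$, so $W_t^k$ is now known. Each remaining agent with $\ell_i=k$ still belongs to batch $t$ independently with probability $1/t$. Thus $B_t^k$ is conditionally binomial, with at most $|W_t^k|$ trials and success probability $1/t$. The conditional expectation of $e^{\lambda B_t^k}$ is therefore at most $\exp(e^\lambda|W_t^k|/t)$. For $t>\alpha d$, the corresponding factor of $X$ has conditional expectation at most one. The factors with larger $t$ are already known, so the claim follows by iterated conditioning.

**Step 3: the actual labelling.** The labelling $\mathbf k$ produced by the algorithm depends on $\mathbf h$, but it takes at most $K^n$ values. Hence
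$$\mathbb E\,X(\mathbf h,\mathbf k)\le\sum_{\boldsymbol\ell}\mathbb E\,X(\mathbf h,\boldsymbol\ell)\le K^n .$$
Jensen's inequality gives
$$\lambda\sum_{t>\alpha d}\mathbb EB_t^k\le n\log K+\frac{e^\lambda}{\alpha d}\sum_t\mathbb E|W_t^k| .$$
Sum over $k$ and apply (1). The expected number of misled agents with $h_i>\alpha d$ is at most
$$\frac{nK\log K}{\lambda}+\frac{4KAe^\lambda n}{\lambda\alpha^4d}\le2\alpha n,$$
by the choice of $\lambda\ge1$ and $d$. At most $\alpha n$ agents have $h_i\le\alpha d$ in expectation. ∎

### A.2 Proof of Proposition 1

**Episodes.** Let $e_t$ be the number of episodes needed to run steps $t+1,\dots,D$. Then $e_D=0$ and $e_{t-1}=Km(e_t+1)+e_t$. So $e_t+1=(Km+1)^{D-t}$. The tree has at most $M^D$ internal nodes, which gives the stated bound.

**Regret.** Along a uniformly random path of the random tree, the states and auxiliary draws have the law of one run of the chain. Fix an agent $i$, and let $t$ be the step at which it commits on this path. Let $\mathcal H$ consist of all draws along the path up to and including item 3 of step $t$.

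On the event of play mode, we pass from $\bar g_i(v_i)$ to $\sum_kp_k(x_i)\varphi_i(k)$ in four steps. All errors are measured in $\|\cdot\|_\infty$.

1. At each leaf below $v_i$, replace every committed policy by the point named by its label. Each moves by at most $\eta$, so the error is at most $\Lambda\eta=\alpha$.

2. The result is an average over $M$ child subtrees. Given $\mathcal H$, these are independent, each with mean $\mathbb E[\Psi_{t,i}(\sigma_t)\mid\mathcal H]$. Replacing the average by this mean has expected error at most $\sqrt{A/M}\le\alpha$.

3. Replace this mean by
$$\mathbb E[\Psi_{t,i}(\sigma_t^{k_i})\mid\mathcal H]=\sum_kp_k(x_i)\Psi_{t,i}(\sigma_t^k).$$
The expected error is at most $\alpha+\mathbb P(i\text{ is misled})$.

4. Replace each $\Psi_{t,i}(\sigma_t^k)$ by $\varphi_i(k)$. Each coordinate of $\varphi_i(k)$ is unbiased with variance at most $Q/m$, because $y_k(a)\ge1/Q$. So the expected maximum error over all $k$ is at most $\sqrt{KAQ/m}\le\alpha$.

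In play mode, $x_i$ is an $\alpha$-best response to the final vector. Trial mode has probability $\alpha$. Therefore
$$\mathbb E\,\mathrm{reg}_i\le\alpha+\alpha+2\big(4\alpha+\mathbb P(i\text{ is misled})\big).$$
Summing over $i\in C$ and applying Lemma 2 gives $16\alpha|C|$. ∎

### A.3 Proof of Theorem 1

Set $\alpha=\varepsilon/37$ and $J=\lceil\log_2(N/\alpha)\rceil+1$.

**A tree for given weights.** Let $w$ be a distribution on the agents. For $1\le j<J$, let class $j$ contain the agents with $2^{-j}<w_i\le2^{-j+1}$. The remaining agents form class $J$, whose total weight is at most $\alpha$. Within each other class, weights differ by at most a factor of two. By Proposition 1, the tree built for this partition satisfies
$$\mathbb E\sum_iw_i\,\mathrm{reg}_i\le32\alpha+\alpha=33\alpha .$$

**Reweighting.** Run $R=\lceil\log(2N/\delta)/\alpha^2\rceil$ rounds. In round $r$, build a tree for the current weights $w^r$, and call its regret vector $\rho^r\in[0,1]^N$.

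At each leaf, estimate every coordinate of every $g_i$ to within $\alpha/2$ by playing episodes. This gives estimates $\hat\rho^r\in[0,1]^N$ within $\alpha$ of $\rho^r$. By Hoeffding's inequality, $O(\alpha^{-2}\log(M^DNAR/\delta))$ episodes per coordinate make all the estimates accurate with probability at least $1-\delta/2$.

Update $w^r$ by exponential weights with gains $\hat\rho^r$. The standard guarantee (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) is
$$\max_i\frac1R\sum_r\hat\rho_i^r\le\frac1R\sum_r(w^r)^\top\hat\rho^r+\sqrt{\frac{\log N}{2R}} .$$
By the Azuma–Hoeffding inequality, $\frac1R\sum_r(w^r)^\top\rho^r\le34\alpha$ with probability at least $1-\delta/2$. On both events,
$$\max_i\frac1R\sum_r\rho_i^r\le34\alpha+2\alpha+\alpha=\varepsilon .$$
Join the $R$ trees under a common root and apply Lemma 1.

**Cost.** The parameters $K,m,M$ are at most $(2A\Lambda/\varepsilon)^{O(A)}$, and $d\le\exp\big((2A\Lambda/\varepsilon)^{O(A)}\big)$. Since $J=O(\log(N/\alpha))$, the quantity $(M(Km+1))^{dJ}$ is at most $N^{\kappa'}$ for some $\kappa'$ of the stated form. Apart from its recursive calls, each step takes $N$ times a constant number of operations. The $R$ rounds and the estimation are covered by increasing $\kappa'$ and by the factor $\log^2(1/\delta)$. ∎

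## Appendix B: Proofs of Section 5

### B.1 A hard fixed-point problem

**Lemma 3.** There are absolute constants $L\ge1$ and $\tau\in(0,1)$ such that the following holds for all $n,T\ge1$. Independent uniform vectors $v_0,\dots,v_T\in\{\pm1\}^n$ determine a map $f:[-1,1]^n\to[-1,1]^n$ with two properties.

(a) For all $x,x'$,
$$\|f(x)-f(x')\|_\infty\le L\max_k|\langle x-x',v_k\rangle_n|\le L|x-x'|_n .$$

(b) Any randomized algorithm making at most $T$ queries to $f$ outputs an $x$ with $|f(x)-x|_n\le\tau$ with probability at most $2(T+1)^2e^{-\tau^2n/2}$.

*Proof.* **A map without approximate fixed points.** Let $\mathcal F$ be the union of the triangles $\mathrm{conv}(0,e_k,e_{k+1})$, $k\ge0$, in $\ell_1$. Let $P(\theta)$, $\theta\ge0$, be the piecewise linear path with $P(k)=e_k$. Each nonzero $z\in\mathcal F$ is uniquely $\rho P(\theta)$ with $\rho=\|z\|_1$. Put $b(\theta)=\min\{1,(2-\theta)_+\}$. Define $\Phi:\mathcal F\to\mathcal F$ by $\Phi(0)=e_0$ and
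$$\Phi(z)=\begin{cases}(1-2\rho(1-b(\theta)))\,e_0,&\rho\le1/2,\\ \max\{4\rho-2,\,b(\theta)\}\,P((\theta-2)_+),&1/2\le\rho\le3/4,\\ P((\theta+12\rho-11)_+),&3/4\le\rho\le1.\end{cases}$$

The formulas agree where they overlap. The first equals $(1-2\sum_{k\ge2}z_k)e_0$, and $(\rho,\theta)$ is Lipschitz in $z$ on each triangle when $\rho\ge1/2$. So $\Phi$ is $L_0$-Lipschitz on every triangle, for an absolute constant $L_0\ge 1$. The coordinatewise minimum of $z,z'\in\mathcal F$ shares a triangle with each of them, and its distances to them sum to $\|z-z'\|_1$. Hence $\Phi$ is $L_0$-Lipschitz on $\mathcal F$.

The map has no fixed point. In the first two cases, a fixed point would need $\theta=0$, where $\|\Phi(z)\|_1=1\ne\rho$. In the third case it would need $\rho=1$, where $\theta$ increases by one. For $\theta\ge3$, the displacement $\|\Phi(z)-z\|_1$ is periodic in $\theta$. By compactness, it is at least some $c_0>0$ on all of $\mathcal F$. Set $\tau=c_0/33$.

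**Embedding.** For $x\in[-1,1]^n$ and $0\le k\le T$, put $u_k=\langle x,v_k\rangle_n$ and
$$\tilde z_k=\Big(u_k-\max\big\{\tau,\max_{|l-k|\ge2}u_l\big\}\Big)_+ .$$
This vector is supported on at most two adjacent indices. So $z(x)=\tilde z/\max\{1,\|\tilde z\|_1\}$ lies in $\mathcal F$, and it is $16$-Lipschitz from $u\in\ell_\infty$ to $\ell_1$. Define
$$f(x)=\sum_{k\le T}\Phi_k(z(x))\,v_k .$$
Property (a) holds with $L=16L_0$.

**Approximate fixed points lie at the end.** Suppose $|\langle v_k,v_l\rangle_n|\le\tau$ for all $k\ne l$. Suppose also that $|f(x)-x|_n\le\tau$ and $u_T\le\tau$. Then $z=z(x)$ is supported below $T$. Since $\Phi$ increases the largest index by at most one, $\Phi(z)$ is supported on $\{0,\dots,T\}$. Therefore $|u_k-\Phi_k(z)|\le2\tau$ for all $k\le T$.

As $\Phi(z)$ is nonnegative and supported on two adjacent indices, this gives $|\tilde z_k-\Phi_k(z)|\le4\tau$. Hence $\|\tilde z-\Phi(z)\|_1\le16\tau$ and $\|z-\Phi(z)\|_1\le32\tau<c_0$, a contradiction. So every approximate fixed point has $u_T>\tau$.

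**Queries.** Let $x^0,\dots,x^{T-1}$ be the queries and $x^T$ the output. If $\langle x,v_k\rangle_n\le\tau$ for all $k\ge r$, then $f(x)$ is determined by $x$ and $v_0,\dots,v_r$. Simulate the algorithm, answering query $r$ as though this condition held.

In the simulation, $x^r$ is independent of $v_r,\dots,v_T$. By Hoeffding's inequality, the condition holds for every $x^r$, $0\le r\le T$, except with probability at most $(T+1)^2e^{-\tau^2n/2}$. When it does, the simulation agrees with the real run, and $\langle x^T,v_T\rangle_n\le\tau$. Near-orthogonality of the $v_k$ fails with probability at most the same amount. This proves (b). ∎

### B.2 Proof of Theorem 2

**The game.** Identify $C$ with $[n]$, and give all other agents a single action. Fix a small absolute constant $\zeta>0$. Each agent in $C$ chooses $a_i$ from a grid in $[-1,1]$ of size $O(1/\zeta)$ that comes within $\zeta$ of every point. Its reward is an observed Bernoulli variable with mean
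$$1-(a_i-f_i(a))^2/4,$$
where $f$ comes from Lemma 3 with $T=\lceil\exp(cn/s)\rceil$. This mean is $1$-Lipschitz in $f_i(a)$. By Lemma 3(a), the sensitivity is at most $L$. One query to $f$ simulates an episode.

**Concentration.** Consider any seeded policy. Let $\omega_C$ be the seeds seen by all of $C$, and let $\bar x=\mathbb E[a\mid\omega_C]$.

We use Finner's inequality (1992). If $Y_1,\dots,Y_n\ge0$ are functions of independent variables, each of which enters at most $s$ of them, then $\mathbb E\prod_iY_i\le\prod_i(\mathbb EY_i^s)^{1/s}$. Together with Hoeffding's lemma, it shows that, given $\omega_C$, each $\langle a-\bar x,v_k\rangle_n$ is sub-Gaussian with variance proxy $s/n$. Hence, for small enough $c$,
$$\mathbb E\max_k|\langle a-\bar x,v_k\rangle_n|\le\sqrt{2s\log(2T+2)/n}\le\zeta\quad\text{and}\quad2/n\le\zeta .$$
By Lemma 3(a), $\mathbb E|f_i(a)-f_i(\bar x)|\le L\zeta$. The same bound holds with $2L\zeta$ after any deviation by agent $i$.

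**Extracting a fixed point.** Agent $i$ sees $\omega_C$, so it can deviate to the grid point nearest to $f_i(\bar x)$. Comparing the two expected rewards gives
$$\mathbb E(a_i-f_i(\bar x))^2\le\zeta^2+12L\zeta+4\,\mathrm{reg}_i .$$
If the average regret over $C$ is at most $\varepsilon_0$, Jensen's inequality yields
$$\mathbb E|\bar x-f(\bar x)|_n\le\sqrt{\zeta^2+12L\zeta+4\varepsilon_0}\le\tau/2$$
for small enough $\zeta$ and $\varepsilon_0$.

Given the learner's output, sample $\omega_C$ and compute $\bar x$. This needs no further queries. By Markov's inequality, a learner using at most $T$ episodes then solves the problem of Lemma 3(b) with probability at least $1/4$. For small enough $c$, the bound in that lemma is below $1/4$, a contradiction. ∎

### B.3 Proof of Theorem 3

**The game.** Use $n+1$ agents, named $0,\dots,n$, and give the rest a single action. Agent $0$ observes an element of $[n]$. Each agent $i\ge1$ observes an element of $[n]\cup\{\star\}$. Set $\zeta=\tau/(6L(n+2))$. Actions lie on a grid in $[-1,1]$ of size $O(n)$ that comes within $\zeta/2$ of every point.

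Write $Y_i(o)$ for agent $i$'s action at observation $o$, and let $\hat x=(Y_1(\star),\dots,Y_n(\star))$. Take $f$ from Lemma 3 with $T=\lceil e^{cn}\rceil$. For $j\in[n]$, define the targets
$$t_{0,j}=f_j(\hat x),\qquad t_{i,j}=Y_{i-1}(j)\ \ (1\le i\le n),$$
$$t_{i,\star}=Y_n(i)\ \ (1\le i<n),\qquad t_{n,\star}=Y_{n-1}(n).$$

Nature picks one of these $n^2+2n$ pairs $(i,o)$ uniformly. It shows $o$ to agent $i$, and shows the other agents the observations needed to compute $t_{i,o}$, with any remaining observations fixed arbitrarily. Agent $i$ receives a Bernoulli reward with mean $1-(Y_i(o)-t_{i,o})^2/4$. The others receive zero. No agent's target depends on its own policy. The sensitivity is at most $L$, and one query to $f$ simulates an episode.

**Forecasts compose.** Let $\mathbb E_i$ denote conditional expectation given the seeds that agent $i$ sees. Agent $i$ may change only $Y_i(o)$, moving it to the grid point nearest to $\mathbb E_it_{i,o}$. In an $\varepsilon$-equilibrium with $\varepsilon=\zeta^2/(16n^2)$, this implies
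$$\mathbb E\big(Y_i(o)-\mathbb E_it_{i,o}\big)^2\le\zeta^2/4+4(n^2+2n)\varepsilon\le\zeta^2 .$$

Because the seeds are independent, the product $\mathbb E_n\cdots\mathbb E_0$ is the conditional expectation given the seeds $\omega_C$ common to all $n+1$ agents. Let $\bar x=\mathbb E[f(\hat x)\mid\omega_C]$, and note that $\mathbb E_i\bar x=\bar x$ for each $i$. Each $\mathbb E_i$ is a contraction in $L^2$, so the errors add along the chain of targets. Thus $\hat x_j$ is within $(n+2)\zeta$ of $\bar x_j$ in $L^2$, and
$$\mathbb E|\hat x-\bar x|_n\le(n+2)\zeta .$$

**Extracting a fixed point.** We have $\bar x-f(\bar x)=\mathbb E[f(\hat x)-f(\bar x)\mid\omega_C]$. The triangle inequality and Lemma 3(a) now give
$$\mathbb E|\hat x-f(\hat x)|_n\le(1+2L)(n+2)\zeta\le\tau/2 .$$
Given the learner's output, sample the seeds and return $\hat x$. A learner using at most $T$ episodes then finds an approximate fixed point with probability at least $1/4$. For small enough $c$, this contradicts Lemma 3(b). Finally, $\varepsilon\ge c'/n^4$ for an absolute constant $c'>0$. ∎
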